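\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\IND}[1]{\mathbb{I}\{#1\}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp Thresholds for Detecting a Path of Correlations}
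\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian autoregressive sequence with coefficient $\psi$ is placed along an unknown path of a graph whose other nodes carry white noise. Arias-Castro, Lugosi and Verzelen gave a lower bound on the risk of detecting it when $|\psi|<1/9$. We find the best possible exponent in their bound, show that its exact range of validity is $|\psi|\le 1/3$, and prove a lower bound of a different kind that applies to every $|\psi|<1$. Together with a scan test, the latter shows that the detection threshold in the $d$-dimensional lattice is exactly $(d-1)/(d+1)$ for all large $d$, and for every $d\ge3$ if the lattice is sufficiently spread out.
\end{abstract}

\section{Introduction}\label{sec:intro}

An anomaly that travels through a network may leave the distribution at each node unchanged and show only in the dependence between successive nodes. Arias-Castro, Lugosi and Verzelen \cite{ALV} modeled this by an autoregressive process with coefficient $\psi$, indexed by an unknown self-avoiding path and surrounded by white noise. Their main theorem bounds the minimax risk from below, for $|\psi|<1/9$, through an exponential moment of the overlap of two random paths. In the lattice of dimension $d\ge3$ they deduced that reliable detection is impossible when $|\psi|<C_1$ and possible when $|\psi|>C_2$, for some $0<C_1\le C_2<1$. They expected the restriction on $\psi$ to be an artifact of the proof \cite[Remark 1]{ALV}, and they conjectured that one can take $C_1=C_2$ \cite[Remarks 5 and 6]{ALV}.

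We know of no later improvement of these bounds. Paths with an elevated mean are studied in \cite{maze,CZ}, and correlations on other kinds of sets in \cite{ABL,ABLV}. Two other lines of work are related to the mechanism found here. For sparse normal mixtures with inflated variance, the detection boundary changes form when the variance exceeds $2$ \cite{CJJ,AH}. For pinning models and directed polymers with independent heavy-tailed disorder, the effect of weak disorder is decided by a comparison between the tail exponent and the dimension or return exponent \cite{LS,Viv}.

We show that the restriction on $\psi$ is only partly an artifact. The overlap bound extends to $|\psi|\le1/3$, with an exponent that we determine exactly, and it is false with any exponent beyond $1/3$. Our main result is a lower bound for all $|\psi|<1$, in which the overlap is replaced by the predictability of the prior. It identifies the lattice threshold as
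\[
C_1=C_2=\frac{d-1}{d+1}
\]
in all sufficiently high dimensions, and in every dimension $d\ge3$ when sufficiently long edges are allowed. Reliable detection is impossible at the threshold itself. For the nearest-neighbor lattice in low dimensions we prove that detection is possible above $(d-1)/(d+1)$, but we do not obtain a matching lower bound.

Section~\ref{sec:general} contains the results for general graphs and Section~\ref{sec:lattice} their application to the lattice. Section~\ref{sec:proofs} contains the proofs.

\section{Setting and general results}\label{sec:general}

\subsection{Formulation of the problem}

We use the model of \cite{ALV}. Let $\cG$ be a finite graph with node set $\cV$, and let $\cC$ be a class of self-avoiding paths in $\cG$. The data are $X=(X_v)_{v\in\cV}$. Under $\P_0$ the coordinates are independent standard normal. Under $\P_{S,\psi}$, where $S=(s_1,\dots,s_k)\in\cC$ and $\psi\in(-1,1)$, the vector $X$ is centered Gaussian with unit variances,
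\[
\Cov(X_{s_i},X_{s_j})=\psi^{|i-j|},
\]
and all other covariances equal to zero. For a set $\mathfrak I\subset(-1,1)$, the risk of a test $f:\mathbb R^{\cV}\to\{0,1\}$ is
\[
R_{\cC,\mathfrak I}(f)=\P_0\{f(X)=1\}+\sup_{\psi\in\mathfrak I}\max_{S\in\cC}\P_{S,\psi}\{f(X)=0\}.
\]
We write $R^*_{\cC,\psi}$ for the infimum over $f$ when $\mathfrak I=\{\psi\}$. Replacing the maximum over $S$ by the average under a prior $\nu$ on $\cC$ gives the Bayes risk $\bar R^*_{\nu,\psi}\le R^*_{\cC,\psi}$. Under $\nu\otimes\nu$, the paths $S$ and $T$ are independent with law $\nu$.

\subsection{General lower bounds}

We first give the optimal form of \cite[Theorem 1]{ALV}. For $|\psi|\le1/3$ let
\[
\lambda_*(\psi)=-\frac12\log\left[(1-\psi^2)\,\frac{1+3\psi^2+\sqrt{(1-\psi^2)(1-9\psi^2)}}{2}\right],
\]
and let $\lambda_*(\psi)=\infty$ for $1/3<|\psi|<1$.

\begin{thm}\label{thm:overlap}
\textup{(i)} Let $|\psi|\le1/3$. For every graph, class and prior,
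\[
\bar R^*_{\nu,\psi}\ge\max\Big\{1-\frac12\sqrt{M-1},\ \frac1{2M}\Big\},
\qquad M:=\E_{\nu\otimes\nu}\exp\big(\lambda_*(\psi)|S\cap T|\big).
\]
\textup{(ii)} Let $|\psi|<1$, $0\le\lambda<\lambda_*(\psi)$ and $\delta\in(0,1)$. There are a graph, a class and a prior with
\[
\E_{\nu\otimes\nu}\exp(\lambda|S\cap T|)\le1+\delta
\qquad\text{and}\qquad R^*_{\cC,\psi}\le\delta .
\]
\end{thm}

We have $\lambda_*(\psi)\sim\psi^2$ as $\psi\to0$, and $\lambda_*(1/3)=\frac12\log\frac{27}{16}$. At $\psi=1/10$ the exponent is about $0.0103$, against $4/9$ in \cite{ALV}.

By part (ii), going beyond $1/3$ requires other information about the prior. We use the probability that a random path meets a given path at prescribed places, in the spirit of the predictability profile of Benjamini, Pemantle and Peres \cite{BPP}. For $K\ge1$ and $\alpha>1$ define
\begin{equation}\label{eq:G}
h(x)=\log(1+x)-2\log\big(1+\tfrac14\log(1+x)\big),
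\qquad
G(t)=\exp\Big(-\alpha\,h\Big(\frac{t}{K\alpha}\Big)\Big).
\end{equation}
Thus $G(0)=1$, and $G(t)$ decays like $(\log^2t/t)^\alpha$.

\begin{thm}\label{thm:main}
For every $K\ge1$ there are $\eps_0\in(0,1)$ and $C<\infty$, depending only on $K$, with the following property. Let $\alpha\ge1+1/K$, let $\eps>0$, and let $w\ge0$ be an integer. Suppose that, for every $S=(s_1,\dots,s_k)$ in the support of $\nu$, every $q\ge1$ and all $1\le i_1<\dots<i_q\le k$,
\begin{equation}\label{eq:hyp}
\nu\{T:\ s_{i_1},\dots,s_{i_q}\in T\}\le\eps^{q-1}\,G(w+i_1-1)\prod_{l=2}^qG(i_l-i_{l-1}).
\end{equation}
If
\[
|\psi|\le\frac{\alpha}{\alpha+2}\qquad\text{and}\qquad\eps\le\eps_0\sqrt{1-\psi^2},
\]
then
\[
\bar R^*_{\nu,\psi}\ge\max\Big\{1-\sqrt{\Delta/2},\ \frac12e^{-\Delta}\Big\},
\qquad \Delta:=\frac{C\alpha}{\log(2+w/\alpha)} .
\]
\end{thm}

The bound does not depend on the length of the paths. The parameter $w$ measures how spread out the starting point is. The value $w=0$ allows a known starting point, and the bound tends to $1$ as $w\to\infty$.

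\begin{rem}
For every integer $\alpha\ge2$, the constant $\alpha/(\alpha+2)$ cannot be increased. Indeed, Section~\ref{sec:lattice} gives priors satisfying \eqref{eq:hyp}, with a fixed $K$ and arbitrarily small $\eps$, whose risk tends to $0$ for every $|\psi|>\alpha/(\alpha+2)$.
\end{rem}

\subsection{A general upper bound}

Suppose that, for some $d\ge1$ and $C_0\ge1$,
\begin{equation}\label{eq:growth}
\text{every ball of radius $R\ge1$ in $\cG$ has at most $C_0R^d$ nodes.}
\end{equation}
Fix an integer $\ell$ and a level $t>0$. A \emph{window} is a self-avoiding path $(v_1,\dots,v_\ell)$. It is \emph{hot} if
\[
\max\Big\{\Big|\sum_{i=1}^\ell X_{v_i}\Big|,\ \Big|\sum_{i=1}^\ell(-1)^iX_{v_i}\Big|\Big\}>t\sqrt\ell .
\]
Assume that all paths in $\cC$ have $k$ nodes. Cut each $S\in\cC$ into $\lfloor k/\ell\rfloor$ consecutive disjoint windows, discarding the remainder, and let $V_S$ count the hot ones.

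\begin{prp}\label{prp:upper}
Assume \eqref{eq:growth}, and let $\mathfrak I$ be a compact subset of $\{\psi:\frac{d-1}{d+1}<|\psi|<1\}$. There are positive $\ell,t,p,c$, depending only on $d$, $C_0$ and $\mathfrak I$, such that for $k\ge\ell$ the test
\[
f=\mathbb I\Big\{\max_{S\in\cC}V_S\ge\frac p2\lfloor k/\ell\rfloor\Big\}
\]
satisfies $R_{\cC,\mathfrak I}(f)\le2N_0e^{-ck}$. Here $N_0$ is the number of starting points of paths in $\cC$.
\end{prp}

\begin{rem}
The threshold has a simple interpretation. On the anomalous path, one of the two normalized window sums has variance close to $\sigma^2=(1+|\psi|)/(1-|\psi|)$. The path occupies at least about $N^{1/d}$ nodes of a ball of volume $N$ around its start. For independent observations, a fraction $N^{-\beta}$ with variance $\sigma^2>2$ is detectable when $\beta<1-1/\sigma^2$ \cite{CJJ,AH}. With $\beta=1-1/d$ this reads $\sigma^2>d$, that is, $|\psi|>(d-1)/(d+1)$.
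\end{rem}

\section{Special case: the lattice}\label{sec:lattice}

Let $\cV=(\mathbb Z/m\mathbb Z)^d$ with $d\ge3$, and join two distinct nodes when their $\ell^1$ distance is at most an integer $r\ge1$. The case $r=1$ is the lattice of \cite{ALV}. We keep $d$ and $r$ fixed, consider paths with $k\le m/r$ nodes, and set
\[
\psi_d=\frac{d-1}{d+1}.
\]
Condition \eqref{eq:growth} holds with $C_0=(3r)^d$.

Since $\psi_d=\alpha/(\alpha+2)$ for $\alpha=d-1$, we need a prior that spreads almost linearly in all $d-1$ transverse directions. We obtain it by superposing random drifts at all dyadic scales, an idea of H\"aggstr\"om and Mossel \cite{HM}. The following version has constants that do not depend on the dimension.

\begin{lem}\label{lem:walk}
Let $d\ge3$, and define $G$ by \eqref{eq:G} with $\alpha=d-1$ and $K=2\cdot10^6$. There is a random path $(\Pi_t)_{t\ge0}$ in $\mathbb Z^d$, with $\Pi_0=0$ and steps in $\{e_1,\dots,e_d\}$, such that for all integers $r\ge1$ and $0=t_0<t_1<\dots<t_q$, and all $v_1,\dots,v_q\in\mathbb Z^d$,
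\[
\P\{\Pi_{rt_1}=v_1,\dots,\Pi_{rt_q}=v_q\}\le\prod_{l=1}^q\frac{32K}{rd}\,G(t_l-t_{l-1}).
\]
\end{lem}

Let $\eps_0$ be the constant of Theorem~\ref{thm:main} for this $K$, and put $d_0=(32K/\eps_0)^2$. This is an absolute constant. Suppose that $r^2d\ge d_0$ and $|\psi|\le\psi_d$. Since $1-\psi_d^2\ge1/d$, we then have
\[
\eps:=\frac{32K}{rd}\le\eps_0\sqrt{1-\psi^2}.
\]
Let $\nu_w$ be the law of $(\Pi_{r(w+i-1)})_{1\le i\le k}$. It lives on a finite part of $\mathbb Z^d$. The coordinates of $\Pi_t$ sum to $t$, so two paths in its support can share a node only at the same index. Lemma~\ref{lem:walk} therefore gives \eqref{eq:hyp}, and Theorem~\ref{thm:main} applies to $\nu_w$.

\subsection{Known starting point}

Let $\cC$ consist of all self-avoiding paths with $k$ nodes that start at the origin. The paths charged by $\nu_0$ stay in $\{0,\dots,m-1\}^d$, so $\nu_0$ is a prior on $\cC$. In the other direction, Proposition~\ref{prp:upper} applies with $N_0=1$.

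For $d\ge4$ we can also use the uniform law on paths with steps in $\{e_1,\dots,e_4\}$, whose overlaps are known to have exponential tails (see \cite{BPP}). The number of meetings of two independent infinite paths of this kind is geometric on $\{1,2,\dots\}$. By Fourier inversion its mean is
\[
g=\frac1{(2\pi)^4}\int_{[-\pi,\pi]^4}\frac{8\,d\omega}{\sum_{i<j}(1-\cos(\omega_i-\omega_j))}.
\]
Keeping only the terms with $j=4$ gives $g\le\frac83g_3$, where $g_3=1.516\ldots$ is the Green function at the origin of simple random walk on $\mathbb Z^3$ \cite{Wat}. Thus $g<4.1$. For $|\psi|\le1/3$ we have $e^{\lambda_*(\psi)}<1.3$, so $(1-1/g)e^{\lambda_*(\psi)}<0.99$. The quantity $M$ in Theorem~\ref{thm:overlap} is therefore bounded by an absolute constant. We have proved the following.

\begin{cor}\label{cor:known}
Let the starting point be known and let $k\le m/r$.
\begin{enumerate}
\item[(a)] If $|\psi|>\psi_d$, then $R^*_{\cC,\psi}\to0$ exponentially fast as $k\to\infty$.
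\item[(b)] If $r^2d\ge d_0$ and $|\psi|\le\psi_d$, then $R^*_{\cC,\psi}\ge e^{-Cd}$ for all $k$, with $C$ an absolute constant.
\item[(c)] If $d\ge4$ and $|\psi|\le1/3$, then $R^*_{\cC,\psi}$ is bounded below by a positive absolute constant.
\end{enumerate}
In particular, when $r^2d\ge d_0$, the minimax risk tends to $0$ if and only if $|\psi|>(d-1)/(d+1)$.
\end{cor}

\begin{rem}
For $r=1$ and $d\ge d_0$ this proves the conjecture in \cite[Remark 5]{ALV}, with $C_1=C_2=\psi_d$. The arguments of \cite{ALV} give a constant $C_1\le1/9$ and a constant $C_2$ with $1-C_2$ of order $d^{-16}$. Our $d_0$ is very large, and we have not tried to optimize it. For $r=1$ and $d<d_0$ the conjecture remains open. There one can take $C_2=\psi_d$, and $C_1=1/3$ if $d\ge4$.
\end{rem}

\subsection{Unknown starting point}

Now let $\cC$ consist of all self-avoiding paths with $k$ nodes. Proposition~\ref{prp:upper} applies with $N_0=m^d$. For the lower bound, assume $r^2d\ge d_0$ and $|\psi|\le\psi_d$, and take $w=\lfloor\sqrt m\rfloor$. Theorem~\ref{thm:main} gives $\bar R^*_{\nu_w,\psi}\to1$ as $m\to\infty$.

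It remains to move this prior to the torus. It involves at most $m+r\sqrt m$ steps of $\Pi$. In the construction of Section~\ref{sec:walk}, the steps are conditionally independent and each direction has conditional probability at most $2/d\le2/3$. Hence the path stays in $\{0,\dots,m-1\}^d$ with probability tending to $1$. Conditioning on this event produces a prior on $\cC$ and changes the Bayes risk by $o(1)$.

\begin{cor}\label{cor:unknown}
Let the starting point be unknown, let $k\le m/r$, and let $m\to\infty$.
\begin{enumerate}
\item[(a)] If $|\psi|>\psi_d$ and $k/\log m\to\infty$, then $R^*_{\cC,\psi}\to0$.
\item[(b)] If $r^2d\ge d_0$ and $|\psi|\le\psi_d$, then $R^*_{\cC,\psi}\to1$.
\end{enumerate}
\end{cor}

\begin{rem}
When $r^2d\ge d_0$ and $k\gg\log m$, the threshold is thus the same whether or not the starting point is known. We do not determine it for $k$ of order $\log m$, a case that is also included in \cite[Remark 6]{ALV}.
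\end{rem}

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

Throughout, $\rho=|\psi|$. Multiplying an autoregressive sequence by alternating signs changes $\psi$ into $-\psi$. Let $L_S=d\P_{S,\psi}/d\P_0$, $L_\nu=\sum_S\nu(S)L_S$ and $\KL=\E_0[L_\nu\log L_\nu]$. The Bayes risk equals $1-\frac12\E_0|L_\nu-1|$. The Cauchy--Schwarz, Pinsker and Bretagnolle--Huber inequalities \cite[Section 2.4]{Tsy} give
\begin{equation}\label{eq:risk}
\bar R^*_{\nu,\psi}\ge\max\Big\{1-\tfrac12\sqrt{\E_0L_\nu^2-1},\ 1-\sqrt{\KL/2},\ \tfrac12e^{-\KL}\Big\}.
\end{equation}
By Jensen's inequality, for every $\alpha>0$,
\begin{equation}\label{eq:KL}
\KL\le\alpha\log\E_0L_\nu^{1+1/\alpha}.
\end{equation}
For $I\subset T$, let $L_{T|I}=\E_0[L_T\mid X_I]$. This is the likelihood ratio of the law of $X_I$ under $\P_{T,\psi}$, and it equals $1$ when $I$ is empty.

\begin{lem}\label{lem:site}
For every $I\subset T$,
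\[
L_{T|I}\le\prod_{v\in I}(1-\rho^2)^{-1/2}\exp\Big(\frac{\rho}{1+\rho}X_v^2\Big).
\]
\end{lem}

\begin{proof}
Order $I$ along $T$. Under $\P_{T,\psi}$, the vector $X_I$ is a Markov chain. So $L_{T|I}$ is a product with one factor for each pair $(x,y)$ of consecutive coordinates. If their correlation is $a$, then $|a|\le\rho$, and the factor is
\[
(1-a^2)^{-1/2}\exp\Big(\frac{2axy-a^2(x^2+y^2)}{2(1-a^2)}\Big)
\le(1-\rho^2)^{-1/2}\exp\Big(\frac{\rho\,(x^2+y^2)}{2(1+\rho)}\Big),
\]
because $2axy\le|a|(x^2+y^2)$. Each coordinate appears in at most two factors.
\end{proof}

\begin{lem}\label{lem:product}
Let $U_1,\dots,U_p$ and $g_1,\dots,g_p$ be positive, and set $g_{p+1}=\infty$. Suppose that $U_a+\dots+U_{a'}\ge\min(g_a,g_{a'+1})$ for all $1\le a\le a'\le p$. Then $\prod_{i=1}^pg_i\le2^p\prod_{i=1}^pU_i$.
\end{lem}

\begin{proof}
We use induction on $p$, the case $p=1$ being clear. Let $g_i$ be the smallest of $g_1,\dots,g_p$. If $i=1$, then $g_1\le U_1$, and we delete $g_1$ and $U_1$. If $i\ge2$, then
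\[
g_i\le\min(U_{i-1},U_i)\le\frac{2U_{i-1}U_i}{U_{i-1}+U_i},
\]
and we delete $g_i$ and replace $U_{i-1},U_i$ by their sum. In both cases the shorter sequences satisfy the hypothesis, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:overlap}}

\emph{The bound.} Let $0<\rho\le1/3$ and $I=S\cap T$. Under $\P_0$, the variables $L_S$ and $L_T$ are independent given $X_I$. Hence
\[
\E_0[L_SL_T]=\E_0[L_{S|I}L_{T|I}]\le\big(\E_0L_{S|I}^2\,\E_0L_{T|I}^2\big)^{1/2}.
\]
Order $I$ along $S$, and write the covariance of $X_I$ under $\P_{S,\psi}$ as $\bI+\bB$. Then $\bB$ has zero diagonal and $|\bB_{ij}|\le\rho^{|i-j|}$, so $\|\bB\|<2\rho/(1-\rho)\le1$. A Gaussian integral gives
\begin{equation}\label{eq:series}
\log\E_0L_{S|I}^2=-\frac12\log\det(\bI-\bB^2)=\sum_{j\ge1}\frac{\tr(\bB^{2j})}{2j}.
\end{equation}
Give weight $\rho^{|x|}$ to a jump of size $x\ne0$ in $\mathbb Z$, and let $c_j$ be the total weight of the closed walks with $2j$ jumps that start at $0$. Expanding the trace gives $\tr(\bB^{2j})\le|I|c_j$. Moreover,
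\[
c_j=\frac1{2\pi}\int_{-\pi}^\pi(f_\rho-1)^{2j},\qquad
f_\rho(\omega)=\sum_{x\in\mathbb Z}\rho^{|x|}e^{ix\omega}=\frac{1-\rho^2}{1+\rho^2-2\rho\cos\omega}.
\]
Therefore
\[
\sum_{j\ge1}\frac{c_j}{2j}
=-\frac1{4\pi}\int_{-\pi}^\pi\log\frac{(1-\rho^2)(1+3\rho^2-4\rho\cos\omega)}{(1+\rho^2-2\rho\cos\omega)^2}\,d\omega
=\lambda_*(\psi).
\]
Here we used that the mean of $\log(a-a'\cos\omega)$ is $\log\frac12(a+\sqrt{a^2-a'^2})$ for $a\ge a'>0$. The series also shows that $\lambda_*$ increases with $\rho$. The same bound holds for $T$, so $\E_0L_\nu^2\le M$. Part (i) follows from \eqref{eq:risk} and from \eqref{eq:KL} with $\alpha=1$.

\medskip\noindent\emph{Optimality.}
Let $L$ be the likelihood ratio of a single path with $\ell$ nodes. Suppose first that $\rho\le1/3$. In \eqref{eq:series} for this path, $\ell^{-1}\tr(\bB^{2j})\to c_j$ for each $j$, and so $\ell^{-1}\log\E_0L^2\to\lambda_*(\psi)$. If $\rho>1/3$, the largest eigenvalue of the covariance matrix is at least $\ell^{-1}\sum_{i,j\le\ell}\rho^{|i-j|}$. This tends to $(1+\rho)/(1-\rho)>2$, so $\E_0L^2=\infty$ for large $\ell$. In either case we can fix $\ell$ with $\E_0L^2-1>48e^{\lambda\ell}/\delta^2$.

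We have $\Cov_0(L,L\wedge a)\ge\Var_0(L\wedge a)$, and the right side tends to $\E_0L^2-1$ as $a\to\infty$. Standardizing $L\wedge a$ for a large $a$ gives a bounded function $F$ on $\mathbb R^\ell$ with
\[
\E_0F=0,\qquad\E_0F^2=1,\qquad\mu:=\E_0[LF]>0,\qquad\mu^2\ge48e^{\lambda\ell}/\delta^2.
\]
Choose integers $N$ and $N'\ge\|F\|_\infty^2$ with $\delta/4\le Ne^{\lambda\ell}/N'\le\delta/2$. The graph has $N$ layers, each made of $N'$ disjoint segments with $\ell$ nodes. The last node of each segment is joined to the first node of every segment of the next layer. Let $\cC$ consist of the paths that traverse one segment in each layer, in order, and let $\nu$ be uniform. Then $|S\cap T|/\ell\sim\Bin(N,1/N')$, so
\[
\E_{\nu\otimes\nu}e^{\lambda|S\cap T|}\le\exp(Ne^{\lambda\ell}/N')\le1+\delta.
\]
The sum of $F$ over all segments has mean $0$ and variance $NN'$ under the null. Under every alternative it has mean $N\mu$ and variance at most $2NN'$. By Chebyshev's inequality, rejecting when it exceeds $N\mu/2$ has risk at most $12N'/(N\mu^2)\le\delta$. \qed

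\subsection{Proof of Theorem~\ref{thm:main}}

We bound $\E_0L_\nu^{1+1/\alpha}$. Conditioning on the data along the anomalous path reduces this to a fractional moment of a sum over possible intersection sets. Both devices are standard for directed polymers and pinning models \cite{Bir,DGLT,LS,Viv}. The fractional power cannot be taken term by term, because $\sum_tG(t)^{1/\alpha}=\infty$. We first reduce each intersection set to a core, on which the data are large enough to pay for the gaps. Lemma~\ref{lem:product} then supplies the logarithmic factors that make the sum over cores converge.

\medskip\noindent\emph{Reduction and notation.}
In this subsection $C$ denotes a constant that depends only on $K$ and may change from line to line. With $y=\log(1+x)$, we have $h'(x)=e^{-y}(2+y)/(4+y)$, which is positive and decreasing. So $h$ is increasing and concave, and $G(t)$ is nonincreasing in $\alpha$. As $\Delta$ increases with $\alpha$, we may lower $\alpha$ and assume that
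\begin{equation}\label{eq:alpha}
\alpha=\max\Big\{\alpha_0,\frac{2\rho}{1-\rho}\Big\},\qquad\alpha_0:=1+\frac1K\le2.
\end{equation}
Set $\gamma=1/(24K)$ and $b=\lceil K\alpha\rceil$. Then $(1-3\gamma)\alpha_0>1$ and $\alpha\le b\le2K\alpha\le C^\alpha$.

Partition the nonnegative integers into blocks $B_j=\{(j-1)b,\dots,jb-1\}$, $j\ge1$. For a set $I=\{t_1<\dots<t_q\}$ of nonnegative integers and a function $F$, write
\[
F[I]=\prod_{l=1}^qF(t_l-t_{l-1}),\quad t_0:=0,\qquad\qquad\cB(I)=\{j:B_j\cap I\ne\emptyset\}.
\]
The \emph{gaps} of a set $J=\{j_1<\dots<j_q\}$ of block indices are $n_l=j_l-j_{l-1}\ge1$, where $j_0=0$. Its \emph{runs} are its maximal subsets of consecutive integers. Its \emph{cost} is $D(J)=\sum_l\log(4n_l)$, with $D(\emptyset)=0$. If $t_l\in B_{j_l}$ for each $l$, then
\begin{equation}\label{eq:gaps}
n_l\le1+\frac{t_l-t_{l-1}}b\le n_l+2 .
\end{equation}

\medskip\noindent\emph{Sums over intersection sets.}
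Let
\[
\phi(x)=\log(1+x)+3(x\wedge1),\qquad\tilde h=h-\gamma\phi,\qquad H(t)=e^{-\alpha\tilde h(t/b)}.
\]
For $I$ as above put $x_l=(t_l-t_{l-1})/b$. We claim that $D(\cB(I))\le\log4+\sum_l\phi(x_l)$. Since $\phi$ is increasing and subadditive, deleting a point of $I$ does not increase the right side. So we may assume that $I$ has at most one point in each block. Then $x_l+x_{l+1}\ge1$ for $l<q$, which gives $q\le1+2\sum_l(x_l\wedge1)$. The claim follows from \eqref{eq:gaps} and $2\log4<3$. As $G(t)\le e^{-\alpha h(t/b)}$, we obtain
\begin{equation}\label{eq:GH}
G[I]\,e^{\alpha\gamma D(\cB(I))}\le2^\alpha H[I].
\end{equation}

\begin{lem}\label{lem:sums}
There is $\eta\in(0,1)$, depending only on $K$, such that for every nonempty $J$ with gaps $n_1,\dots,n_q$ and every integer $n_0\ge1$,
\begin{align}
\sum_{I:\ \cB(I)\supset J}\eta^{|I|-1}H[I]&\le\prod_{l=1}^q\big(Cn_l^{\gamma-1}\log^2(2n_l)\big)^\alpha,\label{eq:sum1}\\
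\sum_{I\ne\emptyset:\ \min\cB(I)\ge n_0}\eta^{|I|-1}H[I]&\le\big(Cn_0^{-\gamma}\big)^\alpha.\label{eq:sum2}
\end{align}
The sums run over finite sets of nonnegative integers.
\end{lem}

\begin{proof}
With $y=\log(1+x)$ we have $h(x)\ge y/2$ and $\phi(x)\le6y$. Hence $\tilde h(x)\ge y/4\ge(x\wedge1)/8$. Directly from the definitions,
\begin{equation}\label{eq:Hblock}
e^{-\tilde h(x)}\le Cn^{\gamma-1}\log^2(2n)\le Cn^{2\gamma-1}\qquad\text{if }1\le n\le1+x\le n+2.
\end{equation}

Put $\chi(x)=\tilde h(x)-(x\wedge1)/16$ and $\Sigma=\sum_{t\ge0}e^{-\alpha\chi(t/b)}$. We first show that $\Sigma\le C$. A term with $t\le b$ is at most $e^{-\alpha t/(16b)}\le e^{-t/(32K)}$. For $t>b$ we have $\chi(t/b)\ge1/16$, so the term is at most
\[
e^{-(\alpha-\alpha_0)/16}e^{-\alpha_0\chi(t/b)}\le Ce^{-\alpha/16}e^{-\alpha_0\tilde h(t/b)}.
\]
By \eqref{eq:Hblock}, these terms sum to at most $Cbe^{-\alpha/16}\le C$. We can thus choose $\eta\in(0,1)$, depending only on $K$, with $\eta\Sigma\le1/2$. In particular $\eta\sum_tH(t)\le1/2$.

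Next let $x=x_1+\dots+x_p$, where $x_i\ge0$ and $x_1$ is the largest term. Put $z=\sum_{i\ge2}(x_i\wedge1)$. The function $\log(1+x)-\tilde h(x)$ is nondecreasing, and $x_i/(1+x_1)\le x_i\wedge1$. Therefore
\[
\tilde h(x)-\tilde h(x_1)\le\log\frac{1+x}{1+x_1}\le\log(1+z)\le\log16+\frac z{16},
\]
and so
\[
\prod_{i=1}^pe^{-\alpha\tilde h(x_i)}\le16^\alpha e^{-\alpha\tilde h(x)}\prod_{i=2}^pe^{-\alpha\chi(x_i)}.
\]
Summing over the position of the largest term and over the values of the other terms, we get
\begin{equation}\label{eq:renewal}
\sum_{p\ge1}\eta^{p-1}\sum_{\substack{a_1+\dots+a_p=t\\ a_i\ge0}}\ \prod_{i=1}^pH(a_i)
\le16^\alpha H(t)\sum_{p\ge1}p(\eta\Sigma)^{p-1}\le4\cdot16^\alpha H(t).
\end{equation}

A set $I$ in \eqref{eq:sum1} contains points $t_l\in B_{j_l}$, $l=1,\dots,q$, and these can be chosen in $b^q$ ways. Fix them. Apply \eqref{eq:renewal} to the points of $I$ between $t_{l-1}$ and $t_l$, for each $l$. The points after $t_q$ contribute a factor of at most $\sum_{p\ge0}2^{-p}=2$. Now \eqref{eq:gaps} and \eqref{eq:Hblock} give \eqref{eq:sum1}. For \eqref{eq:sum2}, fix the first point of $I$ and sum over the others. This gives the bound
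\[
2b\sum_{n\ge n_0}(Cn^{2\gamma-1})^\alpha\le2b\,C^\alpha n_0^{-\gamma\alpha}\sum_{n\ge1}n^{-(1-3\gamma)\alpha_0},
\]
and the last series converges.
\end{proof}

\noindent\emph{A Gaussian estimate.}
Let $(Y_t)_{t\ge0}$ be a centered Gaussian sequence with covariance $\rho^{|t-t'|}$. For a level $\tau\ge64$ define
\[
u_j=\frac1{2(\alpha+1)}\sum_{t\in B_j}(Y_t^2-\tau)_+,\qquad u(J)=\sum_{j\in J}u_j .
\]

\begin{lem}\label{lem:gauss}
For every $\delta>0$ there is $\tau\ge64$, depending only on $K$ and $\delta$, such that for every finite nonempty $J$, with runs $J_1,\dots,J_p$,
\[
\E\Big[e^{u(J)}\prod_{i=1}^pu(J_i)^4\prod_{j\in J}\IND{u_j>0}\Big]\le\delta^{|J|}.
\]
\end{lem}

\begin{proof}
Take $N$ so large that $\{0,\dots,N\}$ contains $B_{1+\max J}$, and let $\bP$ be the inverse covariance matrix of $Y=(Y_0,\dots,Y_N)$. Write $\nabla y=(y_{t+1}-y_t)_{0\le t<N}$. From the autoregressive density,
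\[
y^\top\bP y=\frac{1-\rho}{1+\rho}|y|^2+\frac{\rho}{1-\rho^2}|\nabla y|^2+\frac{\rho}{1+\rho}(y_0^2+y_N^2).
\]
By \eqref{eq:alpha}, the first coefficient is at least $1/(\alpha+1)$. Apply $4|y|^2\ge|\nabla y|^2+2y_0^2$ to the excess. The coefficient of $|\nabla y|^2$ becomes
\[
\frac14\Big(\frac{1+\rho}{1-\rho}-\frac1{\alpha+1}\Big)\ge\frac14\Big(\frac{2\rho}{1-\rho}+\frac12\Big)\ge\frac\alpha{16},
\]
and that of $y_0^2$ becomes $\frac12-\frac1{2(\alpha+1)}\ge\frac14$. Hence
\begin{equation}\label{eq:P}
y^\top\bP y\ge\frac{|y|^2}{\alpha+1}+\frac\alpha{16}|\nabla y|^2+\frac14y_0^2 .
\end{equation}

Let $\kappa=1/(512K^2)$. Let $\bW$ be the diagonal matrix with entries $(1+\kappa/|J_i|^2)/(\alpha+1)$ on the blocks of the run $J_i$, and zero outside the blocks of $J$. Consider a run with $n$ blocks. Let $\Lambda$ be their union, let $\Lambda'$ be the next block, and let $\mathcal E$ be the sum of the squared increments of $y$ within $\Lambda\cup\Lambda'$. For $t\in\Lambda$ and $t'\in\Lambda'$ we have $y_t^2\le2y_{t'}^2+4nb\,\mathcal E$. Averaging over $t'$ and summing over $t$ gives
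\[
\frac{\kappa}{n^2(\alpha+1)}\sum_{t\in\Lambda}y_t^2
\le\frac{\kappa}{n^2(\alpha+1)}\Big(2n\sum_{t\in\Lambda'}y_t^2+4n^2b^2\mathcal E\Big)
\le\frac1{\alpha+1}\sum_{t\in\Lambda'}y_t^2+\frac\alpha{32}\mathcal E .
\]
The sets $\Lambda\cup\Lambda'$ of different runs are disjoint, so $y^\top\bW y\le|y|^2/(\alpha+1)+\alpha|\nabla y|^2/32$. With \eqref{eq:P}, this gives for $0\le s\le1$
\begin{equation}\label{eq:PW}
y^\top(\bP-s\bW)y\ge\frac{1-s}{\alpha+1}|y|^2+\frac\alpha{32}|\nabla y|^2+\frac14y_0^2 .
\end{equation}
In particular $\bP-\bW$ is positive definite. The right side of \eqref{eq:PW} is at least $\frac18\sqrt{1-s}\,(2|y||\nabla y|+y_0^2)$, and $2|y||\nabla y|+y_0^2\ge y_t^2$ for every $t$. So the diagonal entries of $(\bP-s\bW)^{-1}$ are at most $8/\sqrt{1-s}$, and
\begin{equation}\label{eq:det}
\log\E e^{Y^\top\bW Y/2}=\frac12\int_0^1\tr\big(\bW(\bP-s\bW)^{-1}\big)\,ds\le8\tr\bW\le32K|J|.
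\end{equation}

Let $\mathbb Q$ be the law of $Y$ tilted by $e^{Y^\top\bW Y/2}$. It is centered Gaussian with inverse covariance $\bP-\bW$. By \eqref{eq:PW}, for every vector $z$,
\[
\Var_{\mathbb Q}(z^\top\nabla Y)=\sup_{y\ne0}\frac{(z^\top\nabla y)^2}{y^\top(\bP-\bW)y}\le\frac{32}\alpha|z|^2.
\]
Adding a suitable independent centered Gaussian vector to $\nabla Y$ therefore makes its coordinates independent with variance $32/\alpha$. Let $\omega_j=\max_{t,t'\in B_j}|Y_t-Y_{t'}|$. This is a convex function of the increments within $B_j$. Since $32b/\alpha\le64K$, Jensen's inequality gives
\begin{equation}\label{eq:osc}
\E_{\mathbb Q}\exp\Big(\sum_{j\in J}\omega_j\Big)\le(\E e^{\omega})^{|J|}\le C^{|J|},
\end{equation}
where $\omega$ is the range of a standard Brownian motion on $[0,64K]$.

Finally let $v_j=\frac1{2(\alpha+1)}\sum_{t\in B_j}Y_t^2\ge u_j$. If $u_j>0$, then $|Y_t|>\sqrt\tau$ somewhere in $B_j$. So either $\omega_j\ge\sqrt\tau/2$, or $|Y_t|\ge\sqrt\tau/2$ throughout $B_j$. In the second case $v_j-u_j\ge\frac{b\tau}{8(\alpha+1)}\ge\frac\tau{16}\ge\sqrt\tau/2$. In both cases
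\[
u_j\le v_j+\omega_j-\sqrt\tau/2 .
\]
For a run $J_i$ with $n$ blocks, put $v=\sum_{j\in J_i}v_j$. Then
\[
u(J_i)^4\le v^4\le24(n^2/\kappa)^4e^{\kappa v/n^2}\le C^ne^{\kappa v/n^2}.
\]
The variable in the statement is thus at most
\[
\big(Ce^{-\sqrt\tau/2}\big)^{|J|}\exp\Big(\frac12Y^\top\bW Y+\sum_{j\in J}\omega_j\Big).
\]
By \eqref{eq:det} and \eqref{eq:osc}, its expectation is at most $(Ce^{-\sqrt\tau/2})^{|J|}$. Take $\tau$ large.
\end{proof}

\noindent\emph{Cores.}
Call a finite set $J$ \emph{stable} if $u(J)-\gamma D(J)\ge u(J')-\gamma D(J')$ for all $J'\subset J$. Let $J=\{j_1<\dots<j_q\}$ be stable, and set $n_{q+1}=\infty$. Removing from any set an element whose adjacent gaps are $n$ and $n'$ lowers the cost by
\[
\log\frac{4nn'}{n+n'}\ge\log\big(2\min(n,n')\big)>0.
\]
For the last element, $n'=\infty$ and the left side is read as $\log(4n)$. Remove $j_a,\dots,j_{a'}$ from $J$ one at a time. At the final removal the adjacent gaps are at least $n_a$ and $n_{a'+1}$. Stability therefore gives
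\[
u_{j_a}+\dots+u_{j_{a'}}\ge\gamma\log\big(2\min(n_a,n_{a'+1})\big).
\]
In particular $u_j>0$ for all $j\in J$. We can also apply Lemma~\ref{lem:product} to the runs $J_1,\dots,J_p$, with $U_i=u(J_i)$ and $g_i=\gamma\log(2n)$, where $n$ is the gap preceding $J_i$. All other gaps equal $1$, and $\log2<1$. Hence
\[
\prod_{l=1}^q\log(2n_l)\le(2/\gamma)^{q}\prod_{i=1}^pu(J_i).
\]
Raise this to the fourth power and use Lemma~\ref{lem:gauss}. For every fixed nonempty $J$ we get
\begin{equation}\label{eq:stable}
\E\big[e^{u(J)}\IND{J\text{ is stable}}\big]\le\prod_{l=1}^q\frac{C\delta}{\log^4(2n_l)} .
\end{equation}

\medskip\noindent\emph{Conclusion.}
We choose $\delta$ below, depending only on $K$. Let $\tau$ be given by Lemma~\ref{lem:gauss}, and set
\[
\eps_0=\eta e^{-\tau/2},\qquad A=(1-\rho^2)^{-1/2}e^{\tau/2},\qquad n_0=\lfloor w/b\rfloor+1.
\]
The assumption on $\eps$ says that $\eps A\le\eta$. Under $\P_{S,\psi}$, the coordinates outside $S$ are white noise independent of $X_S$. So the conditional Jensen inequality gives
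\begin{equation}\label{eq:sizebias}
\E_0L_\nu^{1+1/\alpha}=\sum_S\nu(S)\E_{S,\psi}L_\nu^{1/\alpha}\le\sum_S\nu(S)\E_{S,\psi}Z_S^{1/\alpha},
\qquad Z_S:=\sum_T\nu(T)L_{T|S\cap T}.
\end{equation}
Fix $S$ in the support of $\nu$ and give $s_i$ the time label $w+i-1$. We can couple $X_S$ with $Y$ so that $X_{s_i}^2=Y_{w+i-1}^2$. Since $\frac\rho{1+\rho}\le\frac\alpha{2(\alpha+1)}$, Lemma~\ref{lem:site} and \eqref{eq:hyp} give
\[
Z_S\le1+A\sum_{I\ne\emptyset}\eta^{|I|-1}G[I]\,e^{\alpha u(\cB(I))},
\]
where $I$ runs over subsets of $\{w,\dots,w+k-1\}$. These satisfy $\min\cB(I)\ge n_0$.

For each $I$ choose a \emph{core}, that is, a set $J\subset\cB(I)$ that maximizes $u(J)-\gamma D(J)$. It is stable, and it may be empty. By maximality and \eqref{eq:GH},
\[
G[I]\,e^{\alpha u(\cB(I))}\le2^\alpha H[I]\,e^{\alpha(u(J)-\gamma D(J))}.
\]
Group the sets $I$ by their cores. Use \eqref{eq:sum2} for the empty core and \eqref{eq:sum1} for the others, and note that $e^{-\gamma D(J)}\le\prod_ln_l^{-\gamma}$. By subadditivity of $x\mapsto x^{1/\alpha}$,
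\[
Z_S^{1/\alpha}\le1+2A^{1/\alpha}\Big[Cn_0^{-\gamma}+\sum_{J\ne\emptyset,\ \min J\ge n_0}e^{u(J)}\IND{J\text{ is stable}}\prod_l\frac{C\log^2(2n_l)}{n_l}\Big].
\]
By \eqref{eq:stable}, the sum over $J$ has expectation at most
\[
\sum_{q\ge1}\ \sum_{n_1\ge n_0}\ \sum_{n_2,\dots,n_q\ge1}\ \prod_{l=1}^q\frac{C'\delta}{n_l\log^2(2n_l)},
\]
where $C'$ depends on $K$ but not on $\delta$ or $\tau$. Choose $\delta$ so that $C'\delta\sum_{n\ge1}(n\log^2(2n))^{-1}=1/2$. The last display is then at most $C/\log(2n_0)$.

Since $1-\rho^2\ge1/(\alpha+2)$, we have $A^{1/\alpha}\le C$. Also $\log(2+w/\alpha)\le C\log(2n_0)$. So \eqref{eq:sizebias} yields
\[
\E_0L_\nu^{1+1/\alpha}\le1+\frac{C}{\log(2+w/\alpha)}.
\]
By \eqref{eq:KL} we get $\KL\le\Delta$, and \eqref{eq:risk} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prp:upper}}

Let $N=\lfloor k/\ell\rfloor$.

\medskip\noindent\emph{Under the alternative.}
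In each window of the anomalous path $S$, take the plain sum if $\psi>0$ and the alternating sum if $\psi<0$, and divide it by $\sqrt\ell$. Given the earlier values on $S$, this variable is Gaussian with variance at least
\[
\frac{1+\rho}{1-\rho}\cdot\frac1\ell\sum_{i=1}^\ell(1-\rho^i)^2 .
\]
As $\ell\to\infty$, this tends to $(1+\rho)/(1-\rho)>d$, uniformly on $\mathfrak I$. Fix $\ell$ and $\sigma^2>d$ so that it is at least $\sigma^2$ on $\mathfrak I$. Let $p=\P\{|\xi|>t/\sigma\}$, where $\xi$ is standard normal. Whatever its conditional mean, each window is hot with conditional probability at least $p$. Thus $V_S$ stochastically dominates $\Bin(N,p)$. By Chernoff's bound, the probability of type II error is at most $e^{-Np/8}$.

\medskip\noindent\emph{Under the null.}
Let $q=\lceil Np/2\rceil$ and $R=2\ell/p$. If the test rejects, there are a starting point $v_0$ and $q$ disjoint hot windows, with first nodes $v_1,\dots,v_q$, such that
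\[
\sum_{i=1}^q\operatorname{dist}(v_{i-1},v_i)\le N\ell\le qR .
\]
The positive integers $a_i=\lfloor\operatorname{dist}(v_{i-1},v_i)/R\rfloor+1$ sum to at most $2q$, so there are at most $4^q$ possible sequences $(a_i)$. Given $v_0$ and $(a_i)$, the number of choices of $v_1,\dots,v_q$ is at most $\prod_iC_0(a_iR)^d\le(C_0(2R)^d)^q$. At most $C_0^\ell$ windows start at any node. Disjoint windows are independent, and each is hot with probability at most $4e^{-t^2/2}$. So the probability of type I error is at most
\[
N_0\big(16\,C_0^{\ell+1}(4\ell/p)^de^{-t^2/2}\big)^q .
\]
As $t\to\infty$ we have $\log(1/p)\sim t^2/(2\sigma^2)$. Since $\sigma^2>d$, we can fix $t$ so that the expression in parentheses is at most $1/e$.

\medskip\noindent\emph{Risk.}
The risk is at most $N_0e^{-Np/2}+e^{-Np/8}$. Since $N\ge k/(2\ell)$, the claim holds with $c=p/(16\ell)$. \qed

\subsection{Proof of Lemma~\ref{lem:walk}}\label{sec:walk}

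\emph{Construction.}
Let $E_1,\dots,E_d$ be independent standard exponential variables conditioned to lie in $[1,2]$, and let $\pi_i=E_i/\sum_{j}E_j$. Then $\pi_i\le2/d$. Without the conditioning, $\pi$ would be uniform on the simplex. Since $e^{-1}-e^{-2}\ge1/5$, the law of $\pi$ is at most $5^d$ times the uniform law.

For each $j\ge1$, partition the positive integers into consecutive intervals of length $2^jd$, called intervals of level $j$. Attach an independent copy $\pi^Q$ of $\pi$ to every interval $Q$ of every level. Independently, give the times $t\ge1$ independent labels, equal to $j$ with probability $a_j=1/(j(j+1))$. Given all these variables, the steps of $\Pi$ are independent. If $t$ has label $j$ and lies in the interval $Q$ of level $j$, then step $t$ equals $e_i$ with probability $\pi^Q_i$.

We first show that
\begin{equation}\label{eq:walk1}
\P\{\Pi_{t_1}=v_1,\dots,\Pi_{t_q}=v_q\}\le\prod_{l=1}^q\frac8d\,G(t_l-t_{l-1}).
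\end{equation}
The event prescribes the increment of $\Pi$ over each interval $(t_{l-1},t_l]$. Call such an interval, of length $n$, \emph{short} if $n\le K\alpha/6$ and \emph{long} otherwise. In each long interval select an interval $Q$ of the level $j\ge1$ determined by $2^{j+1}d\le n<2^{j+2}d$. Condition on all labels and on $\pi^Q$ for all unselected $Q$. The $q$ increments are then independent, and we bound the largest atom of each.

\medskip\noindent\emph{Short intervals.}
Here the steps are conditionally independent, and each direction has probability at most $2/d$. Let $n'=\min(n,\lfloor d/4\rfloor)$. The atoms of the sum of the first $n'$ steps are at most $n'!\,(2/d)^{n'}\le(4/d)2^{-n'}$. This also holds for $n'=0$, which occurs only when $d=3$. Adding further independent steps does not increase the largest atom. So the atoms of the increment are at most
\[
\frac8d\,2^{-\min(n,d/4)}\le\frac8d\,e^{-n/K}\le\frac8d\,G(n),
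\]
where we used $n/K\le\alpha/6\le(d/4)\log2$ and $h(x)\le x$.

\medskip\noindent\emph{Long intervals.}
Let $N\sim\Bin(|Q|,a_j)$ be the number of times in the selected interval $Q$ that have label $j$. If $\pi^Q$ were uniform on the simplex, the sum of these $N$ steps would be uniform on its $\binom{N+\alpha}{\alpha}$ possible values. The remaining steps are conditionally independent of this sum. So the atoms of the increment are at most $5^d\binom{N+\alpha}{\alpha}^{-1}$.

The variables $N$ of different long intervals are independent, so we can average these bounds separately. For $N\sim\Bin(s,a)$,
\[
\E\binom{N+\alpha}{\alpha}^{-1}
=\frac{\alpha!\,s!}{(s+\alpha)!\,a^\alpha}\P\{\Bin(s+\alpha,a)\ge\alpha\}
\le\Big(\frac{\alpha}{as}\Big)^\alpha .
\]
Put $x=n/(K\alpha)\ge1/6$. We have $|Q|\ge n/4$, $1/a_j\le(\log_2(Kx))^2$ and $d\,5^d\le100^\alpha$. The averaged bound is therefore at most
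\[
\frac1d\Big(\frac{900\log^2(Kx)}{Kx}\Big)^\alpha
\le\frac1d\Big(\frac{6300\log^2K}{K}\cdot\frac{(1+\frac14\log(1+x))^2}{1+x}\Big)^\alpha
\le\frac1d\,G(n).
\]
Here we used $1/x\le7/(1+x)$, $\log K\ge4$ and $6300\log^2K\le K$. This proves \eqref{eq:walk1}.

\medskip\noindent\emph{General range.}
As a function of $\log(1+x)$, the function $h$ has derivative at least $1/2$. For $n\ge1$ and $x=n/(K\alpha)$, it follows that
\[
\frac{G(n)}{G(rn)}\ge\Big(\frac{1+rx}{1+x}\Big)^{\alpha/2}\ge\Big(1+\frac{r-1}{2K\alpha}\Big)^{\alpha/2}\ge1+\frac{r-1}{4K}\ge\frac r{4K},
\]
since $\alpha\ge2$. Applying \eqref{eq:walk1} at the times $rt_1,\dots,rt_q$ gives the lemma. \qed

\end{document}
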